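\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oQ}{\overline{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Optimal Sample Complexity of\\ Multi-Reward Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-horizon Markov decision process with unknown transitions and $M$ known reward functions, each of which requires an $\epsilon$-optimal policy. Chen and Zhang recently proved that, for every $\epsilon\in(0,H]$, such policies can be learned with probability $1-\delta$ from
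\[
O\Big(\frac{SAH^3}{\epsilon^2}\,\kappa^4\log M\Big)\ \text{episodes},
\qquad \kappa:=\log\frac{SAH\log M}{\min\{\epsilon,1\}\,\delta}.
\]
We give a short, self-contained proof of this bound through a simpler algorithm, and lower the factor $\kappa^4\log M$ to $\kappa\log M+\kappa^3$. The proof has three ingredients. First, we compare the optimistic values with exponential moments of the return, which removes all variance analysis. Second, we test candidate policies by plain Monte Carlo on stored transitions, at constant confidence. Third, we boost the pass/fail outcomes of these tests. The only outside tools are the inequalities of Markov, Hoeffding and Ville.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent explores a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. For one reward function, Zhang, Chen, Lee and Du~\cite{ZCLD} showed that $\widetilde O(SAH^3/\epsilon^2)$ episodes yield an $\epsilon$-optimal policy. Their bound has no burn-in term: it holds for all $\epsilon\in(0,H]$.

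One environment often has to serve many objectives. Chen and Zhang~\cite{CZ} proved that $M$ known rewards cost only an extra factor $\log M$, again without burn-in. They also proved a lower bound showing that this factor is needed in general.

The proof of their upper bound is long, for three reasons. Their learner has an empirical-variance bonus, whose analysis uses a monotonicity lemma, Bernstein and Freedman inequalities, and coupled bounds on the total bonus and two total variances. Their evaluator runs shrunken Bellman backups in a second empirical model. It needs comparisons between occupancies and counts, an exponential-moment induction, and a separate bias bound. Finally, their weights on the rewards are driven by gaps of either sign, for which the usual regret bound is too weak. This leads to the question:
\begin{center}
\emph{Can the optimal multi-reward bound be proved without variance estimates,\\ conservative backups, or signed weight updates?}
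\end{center}

\subsection{Our Contribution}
We show that it can. Theorem~\ref{thm:main} gives a polynomial-time algorithm that uses
\[
O\Big(\frac{SAH^3}{\epsilon^2}\,\big(\kappa\log M+\kappa^3\big)\Big)
\]
episodes. The model, the parameter range and the guarantee are those of \cite[Theorem~1]{CZ}, and the episode bound implies theirs. That theorem is phrased for a particular algorithm. We obtain its sample-complexity statement with a different one, and do not reanalyze theirs.

We keep their overall design: a shared learner plays randomly drawn rewards, fresh data evaluate its policies, and exponential weights choose the rewards. Each of the three difficulties above is removed.
\begin{itemize}
\item The learner uses a bonus proportional to $1/N$. We bound its value from below by a risk-averse value and from above by a risk-seeking value plus errors. Hoeffding's lemma, applied to the return of a whole episode, then gives the sharp dependence on $H$.
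\item The evaluator is an average of independent returns. It is unbiased, and we only have to show that the stored data are unlikely to run out.
\item The weights count passed tests, so the elementary potential argument of boosting applies.
\end{itemize}

\subsection{Related Works}

\paragraph{Tabular MDPs.}
Minimax rates are usually obtained with variance-based bonuses~\cite{AOM,ZCLD}. Zamir et al.~\cite{ZBZC} recently removed the logarithms from the leading term of the expected regret, with a lower-order term quadratic in $S$. We borrow two ideas from the single-reward literature. The $1/N$ bonus, and the observation that approximate optimism is enough, are due to Lee and Oh~\cite{LO}. Their analysis uses Freedman's inequality and also has an $S^2$ term. Updating at doubling times and taking a union bound over all sequences of counts is the profile technique of~\cite{ZCLD}, which \cite{CZ} uses as well. We prove the version we need. The Bellman equation for exponential moments comes from risk-sensitive control~\cite{HM,FYCW}, and O'Donoghue~\cite{OD} used risk-seeking values for Bayesian exploration. Here these values appear only in the proof.

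\paragraph{Reward-agnostic reinforcement learning.}
Algorithms that explore without seeing the rewards also solve our problem. Their known bounds have a larger power of $H$~\cite{ZMS} or a burn-in term~\cite{LYCF,RC}; see Table~\ref{tab}.

\paragraph{Evaluating many policies.}
Assembling trajectories from stored transitions is an established idea~\cite{FMWE,MLBP,WDYK,DGM}. Our test is closest to the trajectory synthesis of Wang, Du, Yang and Kakade~\cite{WDYK}, who also analyze it through quantiles of visit counts. Lemma~\ref{lem:replay} adapts that idea to a batch of episodes of a randomly drawn policy. Our weight update is the standard one from boosting~\cite{FS}.

\begin{table}[t]
\centering
\caption{Episodes needed for $M$ rewards. The first three rows are as reported in~\cite{CZ}. The second and third take $M$ polynomial in $S,A,H$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
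\toprule
Reference & Sample complexity & Setting\\
\midrule
\cite{ZMS} & $\widetilde O(SAH^5\epsilon^{-2}\log M)$ & reward-agnostic\\
\cite{LYCF} & $\widetilde O(SAH^3\epsilon^{-2}+S^4A^4H^6\epsilon^{-1})$ & reward-agnostic\\
\cite{RC} & $\widetilde O(SAH^3\epsilon^{-2}+S^2AH^4\epsilon^{-1})$ & reward-agnostic\\
\cite{CZ} & $O(SAH^3\epsilon^{-2}\,\kappa^4\log M)$ & known rewards\\
Theorem~\ref{thm:main} & $O(SAH^3\epsilon^{-2}(\kappa\log M+\kappa^3))$ & known rewards\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Finite-horizon MDPs.}
The state and action spaces are $\cS$ and $\cA$. We call $x=(h,s,a)\in[H]\times\cS\times\cA$ a \emph{row} of layer $h$. It has an unknown next-state law $P_x$. The initial state has an unknown law $\mu$. To treat $\mu$ like any other transition, we add a layer $0$ with one dummy state and one dummy action. Its only row $x_0$ has $P_{x_0}=\mu$. There are then $D:=SAH+1$ rows, and an episode visits one row $x_h=(h,s_h,a_h)$ in each layer $h=0,\dots,H$.

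\paragraph{Rewards and values.}
The known rewards $r^1,\dots,r^M$ map rows to $[0,1]$, with $r^m(x_0)=0$. The return $\sum_{h=0}^H r^m(x_h)$ therefore lies in $[0,H]$. Its expectation under a policy $\pi$ is $V_0^{\pi,m}$. The maximum $V_0^{*,m}:=\max_\pi V_0^{\pi,m}$ is attained by a deterministic Markov policy.

\paragraph{The learning problem.}
From online episodes alone, the agent must output policies $\overline\pi^1,\dots,\overline\pi^M$ with $V_0^{*,m}-V_0^{\overline\pi^m,m}\le\epsilon$ for all $m$. As in~\cite{CZ}, an output may be a mixture, which draws one policy at the start of the episode.

\paragraph{Notations.}
We write $y_+=\max\{y,0\}$ and $\langle P_x,f\rangle=\sum_s P_x(s)f(s)$. Logarithms are natural. In a formula about a row $x$, the letter $h$ denotes its layer.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} runs $L$ phases. A phase consists of $K$ learning episodes, followed by $B$ batches of $n$ test episodes. Set
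\[
\gamma=\frac{\epsilon}{11},\quad
\eta=\frac{\gamma}{H^2},\quad
\beta=\log\frac{2DM}{\delta},\quad
G=\frac{DH^2}{\gamma^2},\quad
B=\lceil 8D\log(8D)\rceil,\quad
n=\Big\lceil\frac{H^2}{\gamma^2}\Big\rceil .
\]
The total number of learning episodes is $T=2^J$, where $J$ is the least positive integer with
\begin{equation}\label{eq:T}
2^J\ge 140\,GJ(\beta+J^2).
\end{equation}
Let $L$ be the power of two in $[16\beta,32\beta)$. Then $L\le T$, so $K:=T/L$ is an integer.

\paragraph{Shared learning.}
For each row $x$, the \emph{learning list} $Z_{x,1},Z_{x,2},\dots$ records the next states observed at $x$ in learning episodes. It is kept across phases. Given a vector $N$ of sample sizes, one for each row, define $\oV^{N,m}_{H+1}=0$ and, for $h=H,\dots,0$,
\begin{equation}\label{eq:backup}
\begin{aligned}
\oQ^{N,m}(x)&=\min\bigg\{H,\ r^m(x)+\frac1{N(x)}\sum_{i=1}^{N(x)}\oV^{N,m}_{h+1}(Z_{x,i})+\frac{\beta}{\eta N(x)}\bigg\},\\
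\oV^{N,m}_h(s)&=\max_a\oQ^{N,m}(h,s,a),
\end{aligned}
\end{equation}
with $\oQ^{N,m}(x)=H$ if $N(x)=0$. All these values lie in $[0,H]$.

Let $N^t(x)$ be the length of the list of $x$ before learning episode $t\in[T]$, rounded down to a power of two, or $0$ if the list is empty. We write $\oQ^{t,m}$ and $\oV^{t,m}$ for the values at $N=N^t$, and $\pi^{t,m}$ for the greedy policy under a fixed tie-breaking rule.

\paragraph{Monte Carlo replay.}
Each phase selects a candidate $\pi_{\ell,m}$ for every reward, and stores the next states from its test episodes in new \emph{test lists}, again one for each row. To \emph{replay} $m$, we simulate $n$ consecutive episodes of $\pi_{\ell,m}$. The $i$th visit to a row, counted over all $n$ episodes, moves to the $i$th entry of that row's test list. The replay is \emph{complete} if no list runs out, and then $\hat v_{\ell,m}$ is its average return under $r^m$. Every reward reads the same lists from the beginning, so replay uses no further episodes.

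\paragraph{Weight update and output.}
A reward \emph{passes} if its replay is complete and nearly attains its optimistic value. Each pass divides its weight by $e$. The output mixes the candidates that passed.

\begin{algorithm}[ht]
\caption{\texttt{Learn-Replay-Boost}}\label{alg}
\begin{algorithmic}[1]
\State Set $I_m\gets\emptyset$ for all $m\in[M]$. \Comment{phases passed by $m$}
\For{$\ell=1,\dots,L$}
  \State Let $p_\ell$ be the distribution on $[M]$ with $p_\ell(m)\propto e^{-|I_m|}$.
  \For{$t\in\mathcal T_\ell:=\{(\ell-1)K+1,\dots,\ell K\}$}
    \State Draw $m_t\sim p_\ell$, play $\pi^{t,m_t}$ for one episode, and extend the learning lists.
  \EndFor
  \State Draw $\tau_\ell$ uniformly from $\mathcal T_\ell$. For all $m$, set $\pi_{\ell,m}\gets\pi^{\tau_\ell,m}$ and $u_{\ell,m}\gets\oV_0^{\tau_\ell,m}$.
  \State Empty the test lists.
  \For{$b=1,\dots,B$}
    \State Draw $m\sim p_\ell$, play $\pi_{\ell,m}$ for $n$ episodes, and extend the test lists.
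  \EndFor
  \State Replay every $m$. If the replay is complete and $\hat v_{\ell,m}\ge u_{\ell,m}-2\gamma$, add $\ell$ to $I_m$.
\EndFor
\State \textbf{output:} $\overline\pi^m=\mathrm{Unif}\big((\pi_{\ell,m})_{\ell\in I_m}\big)$ for each $m$ (any policy if $I_m=\emptyset$).
\end{algorithmic}
\end{algorithm}

The algorithm solves \eqref{eq:backup} at most $T+LM$ times and simulates at most $LMn$ episodes. Its running time is thus polynomial in $S,A,H,M,1/\epsilon$ and $\log(1/\delta)$.

\section{Sample Complexity Analysis}\label{sec:analysis}

\begin{theorem}[Sample complexity]\label{thm:main}
Let $M\ge2$, $SAH\ge2$, $\delta\in(0,1)$ and $\epsilon\in(0,H]$, and put $\kappa=\log\frac{SAH\log M}{\min\{\epsilon,1\}\delta}$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
V_0^{*,m}-V_0^{\overline\pi^m,m}\le\epsilon\qquad\text{for all }m\in[M].
\]
The number of episodes played is
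\[
T+LBn=O\Big(\frac{SAH^3}{\epsilon^2}\big(\kappa\log M+\kappa^3\big)\Big),
\]
with a universal constant. In particular, it is $O(SAH^3\epsilon^{-2}\kappa^4\log M)$.
\end{theorem}

\paragraph{Additional notations.}
We regard each list as the revealed prefix of an infinite \emph{stream} of i.i.d.\ draws from $P_x$. All learning streams, and the test streams of all phases, are independent. An agent that reads the next unread entry at each visit, and does not look ahead, generates episodes with the law of the true MDP.

With streams, \eqref{eq:backup} is defined for every $N$. We also define $\hat v_{\ell,m}$ in all cases, by running the replay on the infinite test streams. This agrees with the algorithm's value when the replay is complete.

Let $\cH_t$ be the algorithm's history before $m_t$ is drawn. Let $\cF_\ell$ be generated by its history before $\tau_\ell$ is drawn, together with the entire test streams of earlier phases.

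\paragraph{High-level idea.}
By Chernoff's method, the average of $N$ independent copies of a variable $X$ lies, with high probability, between $-\frac1\eta\log\E e^{-\eta X}$ and $\frac1\eta\log\E e^{\eta X}$, up to an error $\beta/(\eta N)$. We do not expand these two expressions in terms of variances. Each one composes exactly across layers, giving the same expression for the total return. By Hoeffding's lemma, that is within $\eta H^2/8=\gamma/8$ of the expected return. The remaining errors add up to about $\beta/\eta$ per row over the whole run. They average out to $\gamma$ after about $D\beta/(\eta\gamma)=G\beta$ episodes.

So a reward drawn from $p_\ell$ usually has a good candidate. About $G$ test episodes confirm this with constant probability, whatever the value of $M$. After $O(\beta)$ phases of boosting, every reward has passed a constant fraction of its tests.

\subsection{Multi-Reward Learning Guarantee}

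\begin{lemma}[Approximate optimism]\label{lem:opt}
With probability at least $1-DMe^{-\beta}$, we have $\oV_0^{t,m}\ge V_0^{*,m}-\gamma$ for all $t$ and $m$.
\end{lemma}

For the other direction, define the risk-seeking backup and the excess over it:
\[
\rho_x(V):=\frac1\eta\log\langle P_x,e^{\eta V}\rangle,\qquad
c^{t,m}(x):=\Big(\oQ^{t,m}(x)-r^m(x)-\rho_x\big(\oV^{t,m}_{h+1}\big)\Big)_+\in[0,H].
\]

\begin{lemma}[Surplus]\label{lem:surplus}
For all $t$ and $m$,
\[
\oV_0^{t,m}-V_0^{\pi^{t,m},m}\le\frac\gamma8+\frac32\,\E^{\pi^{t,m}}\Big[\sum_{h=0}^Hc^{t,m}(x_h)\Big].
\]
The expectation is over a new episode of the true MDP, with the data held fixed.
\end{lemma}

Call $(t,m)$ \emph{inflated} if $\oV_0^{t,m}>V_0^{\pi^{t,m},m}+\gamma$. For $t\in\mathcal T_\ell$, let $q_t$ be the $p_\ell$-mass of the rewards $m$ for which $(t,m)$ is inflated. Summing the excesses along the run shows that this mass is small on average.

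\begin{lemma}[Few inflated values]\label{lem:few}
With probability at least $1-2e^{-\beta}$, we have $\sum_{t=1}^Tq_t\le T/10$.
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:opt}--\ref{app:few}.

\subsection{Evaluation by Monte Carlo Replay}

Condition on $\cF_\ell$ and $\tau_\ell$, which fixes the candidates. A replay reads each entry of the fresh test streams at most once. Hence $\hat v_{\ell,m}$ is the average of $n$ independent returns of $\pi_{\ell,m}$. Since $n\ge H^2/\gamma^2$, Hoeffding's bounds (Lemma~\ref{lem:hoeffding}) show that the error $\xi_{\ell,m}:=\hat v_{\ell,m}-V_0^{\pi_{\ell,m},m}$ satisfies
\begin{equation}\label{eq:mc}
\Pp(\xi_{\ell,m}<-\gamma\mid\cF_\ell)\le e^{-2},\qquad
\E\big[e^{(\xi_{\ell,m})_+/\gamma}\mid\cF_\ell\big]\le1+e^{1/8}\le e^{4/5}.
\end{equation}
We never condition on a replay being complete. We only need completeness to be likely, which is proved in Appendix~\ref{app:replay}.

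\begin{lemma}[Most replays are complete]\label{lem:replay}
For every phase $\ell$,
\[
\sum_{m=1}^Mp_\ell(m)\,\Pp(\text{the replay of $m$ in phase $\ell$ is incomplete}\mid\cF_\ell)\le\frac14 .
\]
\end{lemma}

\subsection{Pass/Fail Multiplicative Weights Update}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Every reward passes often.}
Let $g_\ell$ be the $p_\ell$-mass of the rewards that pass in phase $\ell$. Reward $m$ passes unless $(\tau_\ell,m)$ is inflated, its replay is incomplete, or $\xi_{\ell,m}<-\gamma$. We have $1-\frac14-e^{-2}>\frac35$, so Lemma~\ref{lem:replay} and \eqref{eq:mc} give
\[
\E[g_\ell\mid\cF_\ell]\ge\frac35-\frac1K\sum_{t\in\mathcal T_\ell}q_t .
\]
On the event of Lemma~\ref{lem:few}, it follows that $\sum_\ell\E[g_\ell\mid\cF_\ell]\ge L/2$.

Let $W_\ell$ be the value of $\sum_me^{-|I_m|}$ after $\ell-1$ phases. Then $W_1=M\le e^\beta$ and
\[
W_{\ell+1}/W_\ell=1-(1-e^{-1})g_\ell\le1-g_\ell/2 .
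\]
Apply Ville's inequality (Lemma~\ref{lem:ville}) to these ratios. With probability at least $1-e^{-\beta}$,
\[
W_{L+1}\le\exp\Big(2\beta-\frac12\sum_{\ell=1}^L\E[g_\ell\mid\cF_\ell]\Big).
\]
On both events, $W_{L+1}\le e^{2\beta-L/4}\le e^{-L/8}$. So the final sets satisfy $|I_m|\ge L/8$ for every $m$.

\medskip\noindent\textbf{Passing candidates are good on average.}
For each $m$, apply Ville's inequality to the variables $e^{(\xi_{\ell,m})_+/\gamma}$ and use \eqref{eq:mc}. With probability at least $1-Me^{-\beta}$,
\[
\sum_{\ell=1}^L(\xi_{\ell,m})_+\le\gamma\Big(\beta+\frac{4L}5\Big)\le\gamma L\qquad\text{for all }m.
\]
If $\ell\in I_m$, Lemma~\ref{lem:opt} and the passing rule give
\[
V_0^{*,m}\le u_{\ell,m}+\gamma\le\hat v_{\ell,m}+3\gamma=V_0^{\pi_{\ell,m},m}+\xi_{\ell,m}+3\gamma .
\]
Averaging over $\ell\in I_m$ yields
\[
V_0^{*,m}-V_0^{\overline\pi^m,m}\le3\gamma+\frac{\gamma L}{|I_m|}\le11\gamma=\epsilon .
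\]
The total failure probability is at most $(DM+M+3)e^{-\beta}\le2DMe^{-\beta}=\delta$.

\medskip\noindent\textbf{Number of episodes.}
We have $\kappa\ge\log(2\log2)>0.3$. Each of $\log D$, $\log(1/\epsilon)$, $\log(1/\delta)$ and $\log\log M$ is at most a constant times $\kappa$. Hence $\beta=O(\log M+\kappa)$ and $\log(G\beta)=O(\kappa)$. By the minimality of $J$,
\[
T=2^J\le280\,GJ(\beta+J^2),
\]
which forces $J=O(\kappa)$. Also $LBn=O(G\beta\log D)$. Thus $T+LBn=O\big(G(\kappa\log M+\kappa^3)\big)$, and $G=O(SAH^3/\epsilon^2)$. The last assertion of the theorem follows because $\kappa$ and $\log M$ are bounded below by positive constants.
\end{proof}

\section{Discussion}

The optimal multi-reward rate follows from exponential moments of the return, a Monte Carlo test and boosting. Two questions remain. (i) Can the additive term $\kappa^3$ be reduced? It comes from the union bound over sequences of counts in Lemma~\ref{lem:few}. (ii) Is the same rate attainable without burn-in when the rewards are hidden during exploration, as asked in~\cite{CZ}? Our tests use the rewards, so the proof does not cover that setting.

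\begin{thebibliography}{99}\small
\bibitem{AOM} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{CZ} Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem{DGM} C.~Dann, M.~Ghavamzadeh and T.~V. Marinov. Multiple-policy high-confidence policy evaluation. \emph{AISTATS}, 2023.
\bibitem{FYCW} Y.~Fei, Z.~Yang, Y.~Chen and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947, 2021.
\bibitem{FMWE} R.~Fonteneau, S.~Murphy, L.~Wehenkel and D.~Ernst. Model-free Monte Carlo-like policy evaluation. \emph{AISTATS}, 2010.
\bibitem{FS} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. System Sci.} 55:119--139, 1997.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
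\bibitem{HM} R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science} 18:356--369, 1972.
\bibitem{LO} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem{LYCF} G.~Li, Y.~Yan, Y.~Chen and J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
\bibitem{MLBP} T.~Mandel, Y.-E. Liu, E.~Brunskill and Z.~Popovi\'c. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.
\bibitem{OD} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. arXiv:1807.09647, 2018.
\bibitem{RC} O.~Ridel and A.~Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem{Vil} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{WDYK} R.~Wang, S.~S. Du, L.~F. Yang and S.~M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
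\bibitem{ZBZC} G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem{ZMS} X.~Zhang, Y.~Ma and A.~Singla. Task-agnostic exploration in reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{ZCLD} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}[Hoeffding~\cite{Hoe}]\label{lem:hoeffding}
Let $X$ be the average of $k\ge1$ independent random variables with values in $[0,H]$. For all real $\lambda$ and all $y>0$,
\[
\E e^{\lambda(X-\E X)}\le e^{\lambda^2H^2/(8k)},\qquad
\Pp(X-\E X<-y)\le e^{-2ky^2/H^2}.
\]
\end{lemma}

\begin{lemma}[Ville~\cite{Vil}]\label{lem:ville}
Let $(\cG_i)_{i\ge1}$ be a filtration, and let each $Y_i$ be positive, bounded and $\cG_{i+1}$-measurable. With probability at least $1-e^{-\beta}$,
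\[
\prod_{i=1}^kY_i\le e^\beta\prod_{i=1}^k\E[Y_i\mid\cG_i]\qquad\text{for all }k.
\]
\end{lemma}
This is the maximal inequality for the ratio of the two products, which is a nonnegative martingale of mean one.

\section{Missing Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Fix $m$ and a deterministic optimal policy $\pi^*$ for $r^m$. Its risk-averse value is the nonrandom function
\[
U_h(s):=-\frac1\eta\log\E^{\pi^*}\Big[\exp\Big(-\eta\sum_{i=h}^Hr^m(x_i)\Big)\Bigm|s_h=s\Big]\in[0,H],\qquad U_{H+1}=0.
\]
By the Markov property, for $x=(h,s,\pi_h^*(s))$,
\begin{equation}\label{eq:averse}
U_h(s)=r^m(x)-\frac1\eta\log\langle P_x,e^{-\eta U_{h+1}}\rangle .
\end{equation}
For each row $x$, apply Lemma~\ref{lem:ville} to the i.i.d.\ variables $e^{-\eta U_{h+1}(Z_{x,i})}$ and take logarithms. With probability at least $1-De^{-\beta}$, for all $x$ and all $k\ge1$,
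\begin{equation}\label{eq:chernoff}
\frac1k\sum_{i=1}^kU_{h+1}(Z_{x,i})+\frac\beta{\eta k}\ge-\frac1\eta\log\langle P_x,e^{-\eta U_{h+1}}\rangle .
\end{equation}

On this event, $\oV_h^{t,m}\ge U_h$ for all $t$ and $h$, by backward induction. Indeed, suppose that it holds at layer $h+1$, and let $x=(h,s,\pi_h^*(s))$. If $\oQ^{t,m}(x)=H$, then $\oQ^{t,m}(x)\ge U_h(s)$ trivially. Otherwise the same inequality follows from \eqref{eq:backup}, \eqref{eq:chernoff} and \eqref{eq:averse}. In both cases $\oV_h^{t,m}(s)\ge U_h(s)$.

Lemma~\ref{lem:hoeffding}, applied to one return of $\pi^*$ with $\lambda=-\eta$, gives $U_0\ge V_0^{*,m}-\eta H^2/8\ge V_0^{*,m}-\gamma$. A union bound over $m$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:surplus}}\label{app:surplus}

Drop the indices $t,m$. For $x=(h,s,\pi_h(s))$, the definition of $c$ gives $\oV_h(s)-c(x)\le r(x)+\rho_x(\oV_{h+1})$. Since $1\le e^{-y}+y$ and $\oV_h\le H$,
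\[
e^{\eta\oV_h(s)}\le e^{\eta(\oV_h(s)-c(x))}+\eta e^{\eta H}c(x)
\le e^{\eta r(x)}\langle P_x,e^{\eta\oV_{h+1}}\rangle+\eta e^{\eta H}c(x).
\]
Along an episode of $\pi$, put $R_h=\sum_{i<h}r(x_i)\in[0,H]$. Take $s=s_h$ above, multiply by $e^{\eta R_h}$, and take expectations:
\[
\E^\pi e^{\eta(R_h+\oV_h(s_h))}\le\E^\pi e^{\eta(R_{h+1}+\oV_{h+1}(s_{h+1}))}+\eta e^{2\eta H}\,\E^\pi c(x_h).
\]
Sum over $h=0,\dots,H$. Since $e^{2\eta H}\le e^{2/11}\le3/2$,
\[
e^{\eta\oV_0}\le\E^\pi e^{\eta R_{H+1}}+\frac32\,\eta\,\E^\pi\sum_{h=0}^Hc(x_h).
\]
Now take logarithms, using $\log(y+z)\le\log y+z$ for $y\ge1$ and $z\ge0$. By Lemma~\ref{lem:hoeffding}, $\log\E^\pi e^{\eta R_{H+1}}\le\eta V_0^\pi+\eta^2H^2/8$. Dividing by $\eta$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

\paragraph{A union bound over schedules.}
For a fixed vector $N$, the function $\oV_{h+1}^{N,m}$ depends only on the learning streams of layers after $h$. The realized vectors $N^t$ are random, so, following~\cite{ZCLD}, we consider all their possible sequences.

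A \emph{schedule} is a coordinatewise nondecreasing sequence $\mathbf N=(N_1,\dots,N_T)$ of vectors with entries in $\{0,1,2,4,\dots,2^{J-1}\}$ and with $N_1=0$. The realized sequence $(N^t)$ is a schedule. A schedule is determined by the numbers $|\{t:N_t(x)<2^j\}|\in[T]$, one for each row $x$ and each $0\le j<J$. So there are at most $T^{DJ}=2^{DJ^2}$ schedules.

Fix a schedule $\mathbf N$ and an integer $0\le j<J$. For each row $x$, put
\[
\Phi_{j,x}(\mathbf N):=1+\sum_{t=1}^T\sum_{m=1}^M
\exp\bigg(\eta\sum_{i=1}^{2^j}\Big[\oV_{h+1}^{N_t,m}(Z_{x,i})-\rho_x\big(\oV_{h+1}^{N_t,m}\big)\Big]\bigg).
\]
Reveal the learning streams one row at a time, in decreasing order of layer. Just before the stream of $x$ is revealed, all the functions $\oV_{h+1}^{N_t,m}$ are known, as are the factors $\Phi_{j,x'}(\mathbf N)$ of the rows $x'$ already revealed. By the definition of $\rho_x$, each exponential in $\Phi_{j,x}(\mathbf N)$ has conditional mean one. Therefore
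\[
\E\prod_x\Phi_{j,x}(\mathbf N)=(1+TM)^D\le(2^Je^\beta)^D .
\]
Apply Markov's inequality and a union bound. With probability at least $1-e^{-\beta}$, for all $j$ and all schedules,
\begin{equation}\label{eq:profile}
\sum_x\log\Phi_{j,x}(\mathbf N)\le\beta+\log\big(J2^{DJ^2}\big)+D(J\log2+\beta)\le2D(\beta+J^2).
\end{equation}

\paragraph{The total excess.}
Now let $\mathbf N$ be the realized schedule. If $N^t(x)=2^j$, then \eqref{eq:backup} and $\Phi_{j,x}\ge1$ give, for every $m$,
\[
c^{t,m}(x)\le\frac{\beta+\log\Phi_{j,x}(\mathbf N)}{\eta\,2^j}.
\]
Row $x$ receives at most $2^j$ learning visits while $N^t(x)=2^j$. It receives at most one while $N^t(x)=0$, and that visit has excess at most $H$. Let $C_t$ be the sum of $c^{t,m_t}$ over the rows visited in learning episode $t$. By \eqref{eq:profile} and $\eta H\le1$,
\begin{equation}\label{eq:total}
\eta\sum_{t=1}^TC_t\le\eta HD+JD\beta+2JD(\beta+J^2)\le3JD(\beta+J^2).
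\end{equation}

\paragraph{From excesses to inflated values.}
Put $\overline C_t=\E[C_t\mid\cH_t]$. We have $0\le C_t\le2H^2$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $\E[e^{-C_t/(2H^2)}\mid\cH_t]\le e^{-\overline C_t/(4H^2)}$. By Lemma~\ref{lem:ville}, with probability at least $1-e^{-\beta}$,
\[
\sum_t\overline C_t\le2\sum_tC_t+4H^2\beta .
\]
Since $4\eta H^2=4\gamma\le D$, this and \eqref{eq:total} give $\eta\sum_t\overline C_t\le7JD(\beta+J^2)$.

If $(t,m)$ is inflated, Lemma~\ref{lem:surplus} shows that $\E^{\pi^{t,m}}\sum_hc^{t,m}(x_h)\ge\gamma/2$. For $t\in\mathcal T_\ell$, the quantity $\overline C_t$ is the $p_\ell$-average of these nonnegative expectations, so $\overline C_t\ge q_t\gamma/2$. By \eqref{eq:T},
\[
\sum_{t=1}^Tq_t\le\frac{14JD(\beta+J^2)}{\eta\gamma}=14\,GJ(\beta+J^2)\le\frac T{10}.
\]
We used two events, each failing with probability at most $e^{-\beta}$. \qed

\subsection{Proof of Lemma~\ref{lem:replay}}\label{app:replay}

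Condition on $\cF_\ell$ and $\tau_\ell$, and draw an additional index $m\sim p_\ell$ independently of everything else. It suffices to show that its replay is incomplete with probability at most $1/4$.

Fix a row $x$. Let $X$ be the number of visits to $x$ when $m$ is replayed on the infinite streams, and let $X_b$ be the number of visits to $x$ in test batch $b$. Each of these variables counts the visits in $n$ episodes of a candidate drawn from $p_\ell$, so they all have the same law. Moreover, $X_1,\dots,X_B$ are independent. The variable $X$ may depend on them.

Put $\theta=1/(8D)$, and let $k\ge0$ be the least integer with $\Pp(X>k)\le\theta$. Then $\Pp(X_b\ge k)\ge\theta$. If $X>X_1+\dots+X_B$, then either $X>k$ or every $X_b$ is less than $k$. Therefore
\[
\Pp(X>X_1+\dots+X_B)\le\theta+(1-\theta)^B\le2\theta=\frac1{4D}.
\]
The replay is incomplete exactly when this event occurs for some row. A union bound over the $D$ rows finishes the proof. \qed

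\end{document}
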